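# Tensor Completion of Textured Visual Data Is Local In-Painting

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper we determine what tensor trace norm completion computes when the data contain texture. The method was introduced as a global alternative to local in-painting, and its guarantees concern data that are close to low rank. We consider a tensor of order at least three that is the sum of a low rank part and a stationary random texture of full rank, with entries missing individually or in random blocks. First, we prove that the completed tensor has a limit as the size grows. The low rank part is reproduced, and the texture is filled in by a linear, translation invariant rule, which a diffusion with a finite stencil approximates to any accuracy. Second, we identify the rule. Its symbol is the weighted sum, over the modes, of the inverse square roots of the axial power spectra of its own output. For some textures the limit is exactly screened Poisson in-painting. For Gaussian textures with spectrum bounded above and below, it is statistically optimal only if the texture is white. We also give a closed form error for dense sampling, and a video whose motion the method ignores completely. The limit theorem is false for matrices.

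**Index Terms**—Tensor completion, trace norm, in-painting, stationary random fields, kriging.

## 1 Introduction

In computer vision and graphics, missing values are commonly estimated in one of two ways. Local methods, e.g. PDEs [2], fill an entry from its neighbors. Global methods fit a low rank model to all entries at once. Liu *et al.* [1] motivated the tensor trace norm by this contrast and proposed the model

$$\min_{\mathcal X}:\ \sum_{i=1}^n\alpha_i\|\mathcal X_{(i)}\|_*\qquad s.t.:\ \mathcal X_\Omega=\mathcal T_\Omega. \tag{1}$$

The objective is unchanged when the slices along any mode are permuted, so it has no notion of a neighbor.

However, videos and volume scans are not of low rank. They also contain texture, which has full rank and is predictable from nearby entries. This raises a natural question: *what does Eq. (1) do to a texture?* An error bound that treats the texture as noise cannot answer it, because such a bound is as large as the texture itself.

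We show that Eq. (1) rediscovers the neighbors and becomes a local method. We make two main contributions: 1) We prove that every solution of Eq. (1) converges to the low rank part plus a linear in-painting of the texture, and we characterize the in-painting operator. No incoherence or Gaussian assumption is needed, and the sampling rate is any positive constant. 2) We use the limit to compare Eq. (1) with PDE in-painting and with the optimal estimator.

The challenge is that the objective has no strong convexity, so convergence of the optimal value does not by itself control the solution. The proof uses the order $n\ge3$ in an essential way.

### 1.1 Notation

We consider $n$-mode tensors indexed by $B=\{1,\dots,I\}^n$, with $N=I^n$ entries. The order $n\ge3$ and the weights $\alpha_i>0$, $\sum_i\alpha_i=1$, are fixed, and $I\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. The unfolding along mode $i$ is $\mathcal X_{(i)}$. We use the normalized quantities

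$$\langle\mathcal X,\mathcal Y\rangle=\frac1N\sum_x\mathcal X_x\mathcal Y_x,\qquad|\mathcal X|_2^2=\langle\mathcal X,\mathcal X\rangle,\qquad|\mathcal X|_1=\frac1N\sum_x|\mathcal X_x|.$$

For a square matrix, $\tau$ is the trace divided by the dimension. A scalar added to a matrix denotes a multiple of the identity. With $G_i=I^{1-n}\mathcal X_{(i)}\mathcal X_{(i)}^\top$, the normalized objective is

$$\Phi_I(\mathcal X):=I^{-(n+1)/2}\sum_i\alpha_i\|\mathcal X_{(i)}\|_*=\sum_i\alpha_i\tau(G_i^{1/2})\le|\mathcal X|_2 .$$

The symbol $\|\cdot\|$ denotes the spectral norm of an operator or the $L^2$ norm of a random variable. Integrals over frequencies $\xi\in[-\pi,\pi]^n$, or over one coordinate, use the uniform probability measure. For a bounded even function $g(\xi)$, $\mathbf C_g$ is the convolution on $\mathbb Z^n$ with symbol $g$.

### 1.2 Organization

Section 2 discusses earlier work. Section 3 formulates the data model and the in-painting problem, Section 4 states the limit theorem, Section 5 derives its consequences, and Section 6 concludes. All proofs are in the appendices.

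## 2 Related Work

The model in Eq. (1) is due to Liu *et al.* [1]; see also Gandy *et al.* [3]. Tomioka *et al.* [4] bounded the estimation error of the tensor trace norm. Mu *et al.* [5] showed that it needs on the order of $rI^{n-1}$ Gaussian measurements at rank $r$, and Huang *et al.* [6] proved exact completion under incoherence. For matrices, order optimal exact completion was recently established by Hariri [7] and Yan *et al.* [8]. Chatterjee [9] studied limits of low rank matrix completion problems using graph limits. Chinot *et al.* [10] allowed arbitrary perturbations and bounded the error of minimum norm interpolation by a multiple of the perturbation level. These results do not describe the estimate of a full rank component of constant relative size. To our knowledge, Theorem 1 is the first such description for Eq. (1).

A second line of work uses spatial correlation explicitly. Galerne and Leclaire [11] in-paint Gaussian textures by kriging. Bazerque *et al.* [12] add prior covariances to a low rank tensor model, and Jin and Ye [13] build translation invariance into a low rank model through a Hankel lifting. Tensor completion and kriging are compared empirically in [14]. Greenewald *et al.* [15] postulate precision matrices that are Kronecker sums. In our setting, both the Kronecker sum and the translation invariance arise from the unmodified Eq. (1).

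Our proof borrows three ideas. The variational form of the trace norm is that of Argyriou *et al.* [16]. Comparing a finite box with a stationary variational problem is standard in stochastic homogenization [17]. Counting sign patterns of low rank arrays follows Srebro *et al.* [18].

## 3 The Formulation of Texture Completion

### 3.1 The Data Model

Let each site of $\mathbb Z^n$ carry a *texture label* and a *mask label*, all independent and uniform on $[0,1]$. A function $Z$ of the labels defines a stationary field $Z_x=U_xZ$, where $U_x$ is the shift by $x$. We use the same letter for the tensor obtained by restricting this field to $B$. The data are

$$\mathcal T=\mathcal L+W,\qquad\Omega=\{x\in B:\omega_x=1\},$$

under the following assumptions.

**Structure:** $\Phi_I(\mathcal L)\to0$ in probability. This holds whenever $|\mathcal L|_2=O(1)$ and all unfoldings of $\mathcal L$ have rank $o(I)$.

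**Texture:** $W$ is a function of the texture labels with mean zero and variance $\sigma^2<\infty$. Its spectral density $s$ is positive almost everywhere. This includes all Gaussian fields with such a density, and all nonconstant, centered, square integrable functions of finitely many texture labels.

**Mask:** $\omega\in\{0,1\}$ is a function of finitely many mask labels, and $\mathbb P(\omega_0=\omega_x=1)>0$ for every $x$. We write $p=\mathbb E\omega$. One example is *independent sampling*, where the $\omega_x$ are independent. Another is the removal of randomly positioned cubes of a fixed size, analogous to the facade experiment in [1].

### 3.2 Separable In-Painting

Let $\mathcal H$ be the Hilbert space of square integrable $Z$ with zero conditional mean given the mask labels. Its *local* elements, which are bounded and depend on finitely many labels, are dense. Hence every $Z\in\mathcal H$ has a spectral density $s^Z$, and $\mathbf C_g$ acts on $\mathcal H$.

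The *axial spectrum* $s_i^Z(\xi_i)$ is the $i$th marginal of $s^Z$. The corresponding cross densities satisfy $|s_i^{Z,Y}|^2\le s_i^Zs_i^Y$ almost everywhere. Thus $\sqrt{s_i^Z}$ obeys the triangle inequality in $Z$, and

$$\Phi(Z):=\sum_i\alpha_i\int\sqrt{s_i^Z}$$

is a seminorm bounded by $\|Z\|$. We call $Z\in\mathcal H$ *feasible* if $\omega Z=\omega W$.

A *profile* $k=(k_1,\dots,k_n)$ consists of even measurable functions of one frequency, each bounded above and below by positive constants. It defines the operator

$$H_k=\mathbf C_h,\qquad h(\xi)=\sum_i\frac{\alpha_i}{k_i(\xi_i)}.$$

The *in-painting* $Z^k$ is the unique feasible minimizer of $\mathbb E[Z\,H_kZ]$. Equivalently, it is the solution in $\mathcal H$ of the Dirichlet problem

$$Z=W\ \text{ at observed sites},\qquad H_kZ=0\ \text{ at missing sites}. \tag{2}$$

To select a profile, we define

$$J(Z,k):=\frac12\sum_i\alpha_i\int\Big(k_i+\frac{s_i^Z}{k_i}\Big)=\Phi(Z)+\frac12\sum_i\alpha_i\int\frac{\big(k_i-\sqrt{s_i^Z}\big)^2}{k_i}. \tag{3}$$

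Let $F(k)=J(Z^k,k)$, which is the minimum of $J(\cdot,k)$ over feasible fields. It is a deterministic convex function of $k$. Truncating $\sqrt{s_i^Z}$ from above and below shows that $\inf_kJ(Z,k)=\Phi(Z)$. Therefore

$$V:=\inf_kF(k)=\inf_{Z\text{ feasible}}\Phi(Z).$$

## 4 The Local Limit of Tensor Completion

### 4.1 The Main Theorem

**Theorem 1.** *There exist integrable functions $k_1^*,\dots,k_n^*$ and an integrable stationary field $Z^*$, not depending on $\mathcal L$, with the following properties.*

*(a) For every sequence of profiles with $F(k^j)\to V$, the fields $Z^j=Z^{k^j}$ satisfy $\mathbb E|Z^j-Z^*|\to0$. Both $k_i^j$ and $\sqrt{s_i^{Z^j}}$ converge to $k_i^*$ in $L^1$.*

*(b) Let $\hat{\mathcal X}$ be any solution of Eq. (1), or any completion of $\mathcal T$ whose value of $\Phi_I$ is within $o(1)$ of the minimum. Then, in probability,*

$$\Phi_I(\hat{\mathcal X})\to V\qquad\text{and}\qquad|\hat{\mathcal X}-\mathcal L-Z^*|_1\to0.$$

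*(c) For every $\eta>0$ there is a convolution $A$, with a finite stencil supported on the coordinate axes, such that finitely many steps of the diffusion*

$$Z\leftarrow Z-(1-\omega)AZ,\qquad\text{started from }Z=\omega W,$$

*give $\mathbb E|Z-Z^*|<\eta$.*

*(d) If a profile satisfies*

$$k_i^2=s_i^{Z^k},\qquad i=1,\dots,n, \tag{4}$$

*then $k^*=k$ and $Z^*=Z^k$.*

Parts (b) and (c) answer our question. Up to an arbitrarily small mean absolute error, each completed texture value is a linear combination of the observed texture values in a window around it. The window does not grow with $I$, and the coefficients depend on the mask only inside the window.

By the ergodic theorem, part (b) also gives the exact limiting error. For every Lipschitz loss $\ell$, the average of $\ell(\hat{\mathcal X}_x-\mathcal T_x)$ converges in probability to $\mathbb E\,\ell(Z^*-W)$.

The assumption $n\ge3$ is necessary. For white Gaussian $W$ and independent sampling, the constant profile $\sqrt p\,\sigma$ solves Eq. (4), so $V=\sqrt p\,\sigma$. When $n=2$, the quarter circle law [19] gives $\Phi_I(\omega W)\to\frac8{3\pi}\sqrt p\,\sigma<V$, so part (b) fails.

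### 4.2 A Uniformly Elliptic Equation

In general, Theorem 1 presents $Z^*$ as a limit of solutions of Eq. (2). Under an explicit condition it is itself such a solution.

**Theorem 2.** *Assume independent sampling, $0<s_-\le s\le s_+<\infty$, and $(1-p)\sigma<\sqrt{s_-}$. Set*

$$a=\sqrt p\,\big(\sqrt{s_-}-(1-p)\sigma\big),\qquad b=s_+/a.$$

*Then $a\le k_i^*\le b$, the profile $k^*$ is the unique solution of Eq. (4), and $Z^*=Z^{k^*}$.*

## 5 Results

### 5.1 Model Comparison: Tensor Trace Norm Versus PDE In-Painting

The limit can be a classical PDE method. Let $\nabla^2$ be the nearest neighbor Laplacian on $\mathbb Z^n$.

**Theorem 3.** *Assume independent sampling at any rate $p>0$, and $\alpha_i=1/n$. For every sufficiently small $\lambda>0$ there is a Gaussian texture for which $Z^*$ solves*

$$Z=W\ \text{ at observed sites},\qquad Z-\lambda\nabla^2Z=0\ \text{ at missing sites}.$$

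### 5.2 Model Comparison: Tensor Trace Norm Versus Kriging

For a Gaussian texture, the unique estimate with the least mean squared error is the kriging estimate $Z^{\rm opt}$. This is the conditional mean of $W$ given the mask and the observed values.

**Theorem 4.** *Assume independent sampling with $0<p<1$, and let $W$ be Gaussian with $0<s_-\le s\le s_+<\infty$. Then $Z^*=Z^{\rm opt}$ if and only if $s$ is constant.*

Hence, if such a texture has any correlation at all, no choice of positive weights makes Eq. (1) optimal.

### 5.3 The Error for Dense Sampling

**Theorem 5.** *Assume independent sampling and $0<s_-\le s\le s_+<\infty$. Let $s_i=s_i^W$ and $h(\xi)=\sum_i\alpha_is_i(\xi_i)^{-1/2}$. Then*

$$\lim_{p\uparrow1}\ \mathbb E\big[(Z^*-W)^2\,\big|\,\omega_0=0\big]=\frac{\int h^2s}{(\int h)^2}. \tag{5}$$

Eq. (5) is the counterpart, for the trace norm, of Kolmogorov's formula $(\int s^{-1})^{-1}$ for optimal interpolation [20].

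It also shows the benefit of combining modes. As all the weight moves to mode $i$, the root mean squared error tends to $\epsilon_i=(\int s_i^{-1/2})^{-1}$. Each function $s_i^{-1/2}$ has unit norm in $L^2(s)$, so $\int h^2s\le1$, with equality only if every $s_i$ is constant. Outside that case, the root mean squared error is strictly below the harmonic mean $(\sum_i\alpha_i/\epsilon_i)^{-1}$.

### 5.4 Videos

**Theorem 6.** *Suppose that $\mathbb E[W_0W_x]=0$ for every nonzero $x$ on a coordinate axis. Then $Z^*=\omega W$ for every mask in Section 3.1.*

For example, let a pattern move by one pixel per frame and change slowly:

$$W_{x+(1,0,1)}=\varrho W_x+\sqrt{1-\varrho^2}\,g_x,$$

where $0<\varrho<1$ and the $g_x$ are independent standard Gaussians. Take $\mathcal L=0$ and independent sampling. Copying the last observed value along the motion has mean squared error at most $2(1-\varrho)/p$ on the missing entries, which tends to zero as $\varrho\to1$. By Theorem 6, the limit of Eq. (1) fills in zeros. Its error is $1$ for every $\varrho$ and every $p<1$.

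## 6 Conclusion

We identified the limit of tensor trace norm completion on data that combine low rank structure with stationary texture. The method is global on the structure and local on the texture, where it applies a separable linear in-painting determined by a deterministic convex problem.

Our convergence is in mean absolute error, and we have not proved convergence of the untruncated squared error. We also do not know whether the condition on $p$ in Theorem 2 can be removed. Theorem 1 does not require it.

## Appendix A: Proof of Theorem 1

### A.1 The Variational Form

Let $D=(D_1,\dots,D_n)$ be positive definite $I\times I$ matrices. We let $D_i$ act on mode $i$, so these operators commute. Define

$$t(D)=\sum_i\alpha_i\tau(D_i),\qquad H_D=\sum_i\alpha_iD_i^{-1},\qquad K_D=H_D^{-1}.$$

Since $\langle\mathcal X,D_i^{-1}\mathcal X\rangle=\tau(D_i^{-1}G_i)$, the Cauchy–Schwarz inequality gives

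$$\Phi_I(\mathcal X)\le\sqrt{t(D)\langle\mathcal X,H_D\mathcal X\rangle}\le\tfrac12\big[t(D)+\langle\mathcal X,H_D\mathcal X\rangle\big]. \tag{6}$$

The choice $D_i=G_i^{1/2}+\varepsilon$ gives

$$t(D)=\Phi_I(\mathcal X)+\varepsilon,\qquad\langle\mathcal X,H_D\mathcal X\rangle\le\Phi_I(\mathcal X). \tag{7}$$

The form $\langle\mathcal Y,K_D\mathcal Y\rangle$ is the minimum of $\sum_i\alpha_i\langle\mathcal Y_i,D_i\mathcal Y_i\rangle$ subject to $\sum_i\alpha_i\mathcal Y_i=\mathcal Y$. Hence $K_D$ is homogeneous in $D$, and

$$K_{D+D'}\succeq K_D+K_{D'},\qquad K_D\preceq\sum_i\alpha_iD_i. \tag{8}$$

Multiplying the $n$ commuting inequalities $K_D\preceq D_i/\alpha_i$ yields

$$\tau(K_D^n)\le\prod_i\frac{\tau(D_i)}{\alpha_i}. \tag{9}$$

For $K\succ0$, let $R(K)$ be the inverse of the submatrix $K_{\Omega\Omega}$, padded with zeros. If $\mathcal X_\Omega=W_\Omega$ and $\mathcal Y$ is supported on $\Omega$, then

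$$\langle\mathcal X-K\mathcal Y,K^{-1}(\mathcal X-K\mathcal Y)\rangle=\langle\mathcal X,K^{-1}\mathcal X\rangle-2\langle W,\mathcal Y\rangle+\langle\mathcal Y,K\mathcal Y\rangle. \tag{10}$$

Taking $\mathcal Y=R(K)W$ shows that the minimum of $\langle\mathcal X,K^{-1}\mathcal X\rangle$ over completions of $W$ is $\langle W,R(K)W\rangle$, attained at $KR(K)W$. Set

$$F_I(D)=\tfrac12\big[t(D)+\mathbb E\langle W,R(K_D)W\rangle\big],\qquad V_I=\min_{\mathcal X_\Omega=W_\Omega}\Phi_I(\mathcal X).$$

The function $F_I$ is deterministic. Let $C_I$ be the covariance matrix of $W$ on $B$, i.e., the restriction of $\mathbf C_s$. Let $\mathcal D(\varepsilon,M)$ be the set of $D$ with all $D_i\succeq\varepsilon$ and $t(D)\le M$.

### A.2 Convergence of the Optimal Value

**Lemma 1.** *(i) Let $\mathcal A$ be a family of $N\times N$ matrices that depends only on the mask, with $\|A\|\le b$ for a constant $b$. Suppose that for each $\eta>0$ it has an $\eta$-net in spectral norm of size $e^{o(N)}$, uniformly in the mask. Then, in probability,*

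$$\sup_{A\in\mathcal A}\Big||AW|_2^2-\tau(AC_IA^\top)\Big|\to0.$$

*(ii) For fixed $\varepsilon$ and $M$, in probability,*

$$\sup_{D\in\mathcal D(\varepsilon,M)}\Big|\langle W,R(K_D)W\rangle-\mathbb E\langle W,R(K_D)W\rangle\Big|\to0.$$

*Proof.* (i) Condition on the mask. Choose a bounded function $W'$ of finitely many texture labels with $\|W-W'\|\le\eta$. Tile $\mathbb Z^n$ by cubes of a large fixed side, and set to zero each entry of $W'$ that uses labels outside its own cube. The resulting tensor $W''$ has independent bounded blocks, and $\mathbb E|W-W''|_2^2\le4\eta^2$ for large $I$. Replacing $W$ by $W''$ changes $|AW|_2$ by at most $b|W-W''|_2$. It changes the root mean square of $|AW|_2$ by at most $2b\eta$.

We use Talagrand's inequality [21] in the following form. A convex $b$-Lipschitz function of independent random vectors, each of Euclidean norm at most $d$, deviates from its median by more than $u$ with probability at most $4\exp(-u^2/(16b^2d^2))$. Apply this to $\sqrt N|AW''|_2$. For large $I$, it shows that $|AW''|_2$ is within $\eta$ of its root mean square except with probability $e^{-cN}$, where $c>0$ does not depend on $A$ or $I$.

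Take a union bound over the net and let $\eta\to0$. Since $\mathbb E|AW|_2^2=\tau(AC_IA^\top)\le b^2\sigma^2$, the claim follows.

(ii) On $\mathcal D(\varepsilon,M)$, the spectra of $D_i$, $K_D$ and $(K_D)_{\Omega\Omega}$ lie in $[\varepsilon,O(I)]$. Thus $D\mapsto R(K_D)^{1/2}$ has a Lipschitz constant polynomial in $I$. The parameter set has dimension at most $nI^2$ and polynomial diameter. So nets of size $\exp(O(I^2\log I))$ suffice, and this is $e^{o(N)}$ because $n\ge3$. By (i), we may replace $\langle W,R(K_D)W\rangle$ by $\tau(C_IR(K_D))$.

Replacing $s$ by $\min(s,\Lambda)$ changes this trace by at most $\varepsilon^{-1}\int(s-\Lambda)_+$. By the Schur complement formula, adding one site to $\Omega$ changes $R(K_D)$ by a rank one matrix of norm at most $1/\varepsilon$. Hence each of the $O(N)$ relevant mask labels changes the truncated trace by $O(\Lambda/(\varepsilon N))$. The bounded differences inequality bounds the probability of any fixed deviation by $2e^{-cN}$. Take a union bound over a net of $D$, and let $\Lambda\to\infty$. ∎

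**Lemma 2.** *$F_I(D)\ge V$ for all $I$ and $D$.*

*Proof.* Each entry of $\mathcal X=K_DR(K_D)W$ belongs to $\mathcal H$, and $Z=N^{-1}\sum_{x\in B}U_{-x}\mathcal X_x$ is feasible.

Fix $i$. Write the sites of $B$ as $y+le_i$, with $y_i=0$ and $1\le l\le I$. Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $D_i$, and put $X_{y,j}=\sum_lu_j(l)\mathcal X_{y+le_i}$. Then

$$Z=\frac1N\sum_{y,j}U_{-y}\sum_lu_j(l)U_{-le_i}X_{y,j}.$$

The term indexed by $(y,j)$ has axial spectrum $|\hat u_j|^2s_i^{X_{y,j}}$, where $\int|\hat u_j|^2=1$. The triangle and Cauchy–Schwarz inequalities give

$$\int\sqrt{s_i^Z}\le\frac1N\sum_{y,j}\|X_{y,j}\|\le\frac1{2N}\sum_{y,j}\Big(\lambda_j+\frac{\|X_{y,j}\|^2}{\lambda_j}\Big)=\frac{\tau(D_i)+\mathbb E\langle\mathcal X,D_i^{-1}\mathcal X\rangle}2.$$

Summing with the weights $\alpha_i$ gives $V\le\Phi(Z)\le F_I(D)$. ∎

**Lemma 3.** *In probability, $\Phi_I(Z)\to\Phi(Z)$ for every $Z\in\mathcal H$, and $V_I\to V$.*

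*Proof.* Both $\Phi(Z)$ and $\mathbb E\Phi_I(Z)$ are at most $\|Z\|$, so it suffices to treat local $Z$. Each entry of $G_i$ then has variance $O(I^{1-n})$, and

$$\mathbb E\,\tau\big((G_i-\mathbb EG_i)^2\big)=O(I^{2-n})\to0.$$

By the Hoffman–Wielandt inequality and $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, we may replace $G_i$ by $\mathbb EG_i$ in $\tau(G_i^{1/2})$. The matrix $\mathbb EG_i$ is Toeplitz with the continuous symbol $s_i^Z$. Szegő's eigenvalue distribution theorem [22] gives $\tau((\mathbb EG_i)^{1/2})\to\int\sqrt{s_i^Z}$.

Applying this to feasible fields gives $V_I\le V+\varepsilon$ w.h.p., for each $\varepsilon\in(0,1)$. Conversely, form $D$ from a minimizer as in Eq. (7). Then $D\in\mathcal D(\varepsilon,V+2)$ w.h.p., and Lemmas 1 and 2 give $V\le F_I(D)\le V_I+\varepsilon$ w.h.p. ∎

### A.3 Stability of the Solution

We first show that nearly optimal choices of $D$ have nearly the same kernel $K_D$.

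**Lemma 4.** *There is a function $\kappa$, independent of $I$, with $\kappa(\theta)\to0$ as $\theta\to0$, such that the following holds. If $\theta\le1$ and $F_I(D),F_I(D')\le V+\theta$, then*

$$\tau\big((K_D-K_{D'})^2\big)\le\kappa(\theta).$$

*Proof.* Write $K=K_D$, $K'=K_{D'}$, $\bar K=(K+K')/2$ and $\bar D=(D+D')/2$. Both $t(D)$ and $t(D')$ are at most $M=2V+2$. Define

$$\Gamma=\tfrac12\big(R(K)+R(K')\big)-R(\bar K).$$

By Eq. (8), $R(\bar K)\succeq R(K_{\bar D})$. Lemma 2 therefore gives

$$\mathbb E\,\tau(C_I\Gamma)\le F_I(D)+F_I(D')-2F_I(\bar D)\le2\theta.$$

Put $S=\bar K_{\Omega\Omega}$, $\Delta=\frac12(K-K')_{\Omega\Omega}$ and $E=S^{-1/2}\Delta S^{-1/2}$, so that $\|E\|<1$. On $\Omega$,

$$\Gamma=S^{-1/2}\big[(1-E^2)^{-1}-1\big]S^{-1/2}\succeq\Xi\Xi^\top,\qquad\Xi=S^{-1/2}E.$$

Pad these matrices with zeros, and let $\nu_u(\cdot)$ be the number of singular values larger than $u$, divided by $N$.

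Let $\Pi$ be the spectral projection of $\Xi\Xi^\top$ onto $(u^2,\infty)$. Then $\Pi\preceq\Gamma/u^2$. For $m>0$, the inequality $m\le s+(m-s)_+$ between symbols gives

$$m\,\nu_u(\Xi)=m\,\tau(\Pi)\le\frac{\tau(C_I\Gamma)}{u^2}+\int(m-s)_+.$$

We have $\Delta=S\,\Xi\,S^{1/2}$, and $\nu_\Lambda(S)\le M/\Lambda$ by Eq. (8). The singular value inequality for products, with $u=v\Lambda^{-3/2}$, yields

$$\mathbb E\,\nu_v(\Delta)\le\frac{2M}\Lambda+\frac{2\theta\Lambda^3}{mv^2}+\int\mathbf 1_{\{s<m\}}.$$

Since $s>0$ almost everywhere, we can choose $\Lambda$ large and $m$ small. Thus $\mathbb E\nu_v(\Delta)\to0$ as $\theta\to0$, for each $v>0$, uniformly in $I$, $D$ and $D'$.

By Eq. (9), $\tau(|\Delta|^n)^{2/n}$ is at most a constant $c$. Hölder's inequality gives

$$\mathbb E\,\tau(\Delta^2)\le v^2+c\,\big(\mathbb E\nu_v(\Delta)\big)^{1-2/n}.$$

As $n>2$, it follows that $\mathbb E\tau(\Delta^2)\to0$ uniformly.

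Finally, $q=\inf_x\mathbb P(\omega_0=\omega_x=1)$ is positive, because the probability equals $p^2$ for all but finitely many $x$. Summing over entries gives $\mathbb E\tau(\Delta^2)\ge\frac q4\tau((K-K')^2)$. ∎

**Lemma 5.** *For every $\eta>0$ there is $\varepsilon>0$ such that, w.h.p., all completions $\mathcal X,\mathcal X'$ of $W$ with $\Phi_I(\mathcal X),\Phi_I(\mathcal X')\le V+\varepsilon$ satisfy $\Phi_I(\mathcal X-\mathcal X')\le\eta$.*

*Proof.* Let $0<\varepsilon\le\delta\le1/3$ and $M=V+1$. Form $D,D'$ from $\mathcal X,\mathcal X'$ as in Eq. (7), and define $K,K',\bar K,\bar D$ as in Lemma 4. By Lemmas 1 and 3, w.h.p. we have $V_I\ge V-\varepsilon$, and $F_I(D),F_I(D')\le V+2\varepsilon$ for all such pairs. Hence $\tau((K-K')^2)\le\kappa(2\varepsilon)$.

Set

$$\tilde D=\bar D+\delta,\qquad\tilde K=\bar K+\delta,\qquad\mathcal Y=R(\tilde K)W.$$

Then $t(\tilde D)\le V+2\varepsilon+\delta\le M$, and $\tilde K\preceq K_{\tilde D}$ by Eq. (8). Using Eq. (6),

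$$\langle\mathcal Y,\tilde K\mathcal Y\rangle=\langle W,\mathcal Y\rangle\ge\langle W,R(K_{\tilde D})W\rangle\ge2V_I-t(\tilde D)\ge V-4\varepsilon-\delta.$$

Add Eq. (10) for $(\mathcal X,K)$ and for $(\mathcal X',K')$. The sum of the right sides is at most $2(V+\varepsilon)-2\langle W,\mathcal Y\rangle\le12\delta$. By Eq. (6),

$$\Phi_I(\mathcal X-K\mathcal Y)+\Phi_I(\mathcal X'-K'\mathcal Y)\le2\sqrt{12M\delta}. \tag{11}$$

It remains to bound $(K-K')\mathcal Y$. Since $H_{\tilde D}\preceq\tilde K^{-1}$, Eq. (6) gives

$$\Phi_I\big((K-K')\mathcal Y\big)^2\le M|AW|_2^2,\qquad A=\tilde K^{-1/2}(K-K')R(\tilde K).$$

We have $-2\tilde K\preceq K-K'\preceq2\tilde K$ and $\|\tilde K^{1/2}R(\tilde K)\|^2=\|R(\tilde K)\|\le1/\delta$. Therefore $\|A\|^2\le4/\delta$. Also $\tau(AA^\top)\le\delta^{-3}\kappa(2\varepsilon)$.

As $(D,D')$ ranges over $\mathcal D(\varepsilon,M)^2$, the matrices $A$ have nets of size $\exp(O(I^2\log I))$, as in Lemma 1(ii). Lemma 1(i) now gives, uniformly and for any $\Lambda>0$,

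$$|AW|_2^2\le\Lambda\delta^{-3}\kappa(2\varepsilon)+\frac4\delta\int(s-\Lambda)_++o_{\mathbb P}(1). \tag{12}$$

Choose $\delta$, then $\Lambda$, then $\varepsilon$ to make Eqs. (11) and (12) sufficiently small. ∎

A small trace norm does not in general make the entries small. It does so for tensors that vanish on $\Omega$.

**Lemma 6.** *There is a constant $c$ such that, w.h.p., $|\mathcal E|_1\le c\,\Phi_I(\mathcal E)$ for every tensor with $\mathcal E_\Omega=0$.*

*Proof.* Every set $S\subseteq B$ contains a constant fraction of sites whose mask values are independent. By the Chernoff bound, for some $c_1>0$,

$$\mathbb P\big(\#(S\cap\Omega)\le c_1\#S\big)\le e^{-c_1\#S}.$$

For $1\le r\le I$, let $\mathcal S_r$ be the family of sets $\{x:|\mathcal M_x|>1/2\}$, where all unfoldings of $\mathcal M$ have rank at most $r$. In the Tucker representation, $\mathcal M_x^2-1/4$ is a polynomial of degree $2n+2$ in

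$$v=r^n+nrI\le(n+1)(r/I)^2N$$

variables. By Warren's theorem, in the form given in [23], $N\ge v$ polynomials of degree at most $d$ in $v$ variables have at most $(8edN/v)^v$ sign patterns. Using the trivial bound $2^N$ when $v>N$, we obtain $\log\#\mathcal S_r\le c_2(r/I)^{5/3}N$.

Take a union bound over the sets with $c_1\#S\ge2c_2(r/I)^{5/3}N$. Except with probability $I\exp(-c_2I^{4/3})$,

$$\#S\le c_3\big[(r/I)^{5/3}N+\#(S\cap\Omega)\big]\qquad\text{for all }r\text{ and }S\in\mathcal S_r. \tag{13}$$

Now let $\mathcal E\ne0$ vanish on $\Omega$. Let $G_i$ be its Gram matrices and $\beta=\max_i\tau(G_i^{1/2})$. Suppose first that $\beta\le1$. The spectral projection $\Pi_i$ of $G_i^{1/2}$ onto $(\beta^{1/4},\infty)$ has rank at most $r=\lfloor\beta^{3/4}I\rfloor$. The tensor $\mathcal M=\Pi_1\cdots\Pi_n\mathcal E$ satisfies

$$|\mathcal E-\mathcal M|_2^2\le\sum_i|(1-\Pi_i)\mathcal E|_2^2\le n\beta^{5/4}.$$

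So $S'=\{x:|\mathcal E_x-\mathcal M_x|>1/2\}$ has at most $4n\beta^{5/4}N$ elements. The set $S=\{x:|\mathcal M_x|>1/2\}$ satisfies $S\cap\Omega\subseteq S'$, and it is empty if $r=0$. Every site with $|\mathcal E_x|>1$ lies in $S\cup S'$. By Eq. (13), the fraction of such sites is at most $c_4\beta^{5/4}$.

For general $\beta$, apply this to $\mathcal E/u$ for every $u\ge\beta$ and integrate:

$$|\mathcal E|_1\le\beta+\int_\beta^\infty c_4(\beta/u)^{5/4}\,du=(1+4c_4)\beta\le\frac{1+4c_4}{\min_i\alpha_i}\,\Phi_I(\mathcal E).\qquad∎$$

### A.4 Completing the Proof

**(a)** Let $Z^j$ be any feasible sequence with $\Phi(Z^j)\to V$. By Lemmas 3 and 5, it is Cauchy for $\Phi$. Lemmas 3 and 6 and the ergodic theorem give $\mathbb E|Z^j-Z^l|\le c\,\Phi(Z^j-Z^l)$. Hence $Z^j$ has an $L^1$ limit $Z^*$, and $\sqrt{s_i^{Z^j}}$ has an $L^1$ limit $k_i^*$. Interleaving two sequences shows that these limits do not depend on the sequence.

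If $F(k^j)\to V$, then $Z^j=Z^{k^j}$ is such a sequence, and the last term of Eq. (3) tends to zero. Since $\int k_i^j$ is bounded, the Cauchy–Schwarz inequality gives $\int\big|k_i^j-\sqrt{s_i^{Z^j}}\big|\to0$.

**(b)** Subtracting $\mathcal L$ maps the completions of $\mathcal T$ onto those of $W$, and it changes $\Phi_I$ by at most $\Phi_I(\mathcal L)$. By Lemma 3, both $\Phi_I(\hat{\mathcal X})$ and $\Phi_I(\hat{\mathcal X}-\mathcal L)$ tend to $V$. For any $\eta>0$ and any large fixed $j$, Lemmas 3, 5 and 6 give $|\hat{\mathcal X}-\mathcal L-Z^j|_1\le\eta$ w.h.p. Finally, $\mathbb E|Z^j-Z^*|_1=\mathbb E|Z^j-Z^*|$ tends to zero as $j\to\infty$.

**(c)** Choose a profile with $\mathbb E|Z^k-Z^*|<\eta/2$. The Fejér means of $1/k_i$ are even trigonometric polynomials with the same bounds, and they converge almost everywhere. The corresponding operators $H'$ have finite axial stencils, are uniformly positive definite, and converge strongly to $H_k$ on $\mathcal H$.

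The solution $Z'$ of Eq. (2) for $H'$ satisfies $\|Z'-Z^k\|=O(\|(H'-H_k)Z^k\|)$. Fix $H'$ so that $\|Z'-Z^k\|<\eta/4$. With $A=H'/\|H'\|$, the diffusion is a strict contraction on feasible fields, and its fixed point is $Z'$.

**(d)** Let $Z=Z^k$, and let $Z'$ be feasible. Since $H_kZ$ vanishes at the missing sites,

$$F(k)=\Phi(Z)=\mathbb E[Z\,H_kZ]=\mathbb E[Z'H_kZ]=\sum_i\alpha_i\int\frac{s_i^{Z',Z}}{k_i}\le\Phi(Z').$$

Thus $F(k)=V$, and (a) applies to the constant sequence. ∎

## Appendix B: Proofs of Theorems 2–6

Let $P$ be the projection of $\ell^2(\mathbb Z^n)$ onto the observed sites, $Q=1-P$, and $C=\mathbf C_s$. Suppose that $s$ is bounded. Let $A$ be a uniformly bounded operator that is a shift covariant function of the mask. Then the series $(AW)_x=\sum_yA_{xy}W_y$ converges in $L^2$, and the field $AW$ has covariance operator $\mathbb E[ACA^\top]$. For a profile $k$, substitution in Eq. (2) gives

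$$Z^k=KRW,\qquad K=H_k^{-1},\qquad R=(PKP)^{-1}, \tag{14}$$

where the inverse is taken on the range of $P$ and extended by zero. Under independent sampling, $\mathbb E[P\mathbf C_gP]$ has symbol $p^2g+p(1-p)\int g$.

**Proof of Theorem 2.** The function $\psi(u)=\min_{a\le v\le b}\frac12(v+u^2/v)$ is convex and nondecreasing on $u\ge0$, and it grows quadratically. Thus $\sum_i\alpha_i\int\psi(\sqrt{s_i^Z})$ is convex, continuous and coercive on $\mathcal H$, and it has a feasible minimizer $Z$.

Let $k_i$ be $\sqrt{s_i^Z}$ clipped to $[a,b]$. The pair $(Z,k)$ minimizes $J$ over feasible fields and profiles with values in $[a,b]$, so $Z=Z^k$. Comparing with $\omega W$ and the constant profile $\sqrt p\,\sigma\in[a,b]$ gives $\Phi(Z)\le\sqrt p\,\sigma$. We show that the clipping is inactive.

For the upper bound, Eq. (14) gives $R^2\preceq R/a$ and $KRK\preceq K\preceq b$. The covariance of $Z$ is $\mathbb E[KRCRK]$, so $s^Z\le s_+b/a=b^2$.

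For the lower bound, let $g=1/h\ge a$ be the symbol of $K$. Then

$$\bar g:=\int g\le\sum_i\alpha_i\int k_i\le\Phi(Z)+a\le\sqrt p\,\sigma+a.$$

For $u,x>0$ we have $x^{-2}\ge3u^2-2u^3x$. Hence $R^2\succeq3u^2P-2u^3PKP$. Take expectations, and optimize over rational $u$ at each frequency. This shows that the symbol of $\mathbb ER^2$ is at least $p/(pg+(1-p)\bar g)^2$. Therefore

$$s^Z\ge\frac{ps_-\,g^2}{(pg+(1-p)\bar g)^2}\ge\frac{ps_-\,a^2}{(a+(1-p)\sqrt p\,\sigma)^2}=a^2.$$

So $k$ solves Eq. (4). Theorem 1(d) gives the conclusion, including uniqueness. ∎

**Proof of Theorem 3.** Let

$$k_i(\xi_i)=\frac{\gamma}{1+n\lambda(2-2\cos\xi_i)},$$

with $\gamma>0$ chosen so that $\int k_i^2=1$. Then $H_k=\gamma^{-1}(1-\lambda\nabla^2)$.

On the Banach space of bounded even functions, let $\Theta_\lambda g$ be the symbol of $\mathbb E[KR\,\mathbf C_g\,RK]$. As $\lambda\to0$, we have $\|KR-P\|\to0$ uniformly in the mask. Thus $\Theta_\lambda$ converges in operator norm to the invertible map $g\mapsto p^2g+p(1-p)\int g$.

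For small $\lambda$, we can therefore define $s=\Theta_\lambda^{-1}\big(\prod_ik_i(\xi_i)^2\big)$. It converges uniformly to $1/p$, so it is a positive spectral density for small $\lambda$. For the Gaussian texture with this density, $Z^k$ has spectral density $\prod_ik_i(\xi_i)^2$, whose marginals are $k_i^2$. Apply Theorem 1(d). ∎

**Proof of Theorem 4.** If $s$ is constant, then $Z^{\rm opt}=\omega W=Z^*$ by Theorem 6. Conversely, suppose that $Z^*$ equals $Z:=Z^{\rm opt}=CRW$, where now $R=(PCP)^{-1}$.

We first show that $\Phi(Z)=V$. Let $Z^j$ be as in Appendix A.4, and let $Y\in\mathcal H$ be local. Since $s_i^Y$ is bounded and $Z^j$ is Cauchy for $\Phi$, the cross densities $s_i^{Z^j,Y}$ converge in $L^1$. Since $Y$ is bounded and $Z^j\to Z$ in $L^1$, their Fourier coefficients identify the limit as $s_i^{Z,Y}$. Hence $|s_i^{Z,Y}|\le k_i^*\sqrt{s_i^Y}$. Letting $Y\to Z$ in $\mathcal H$ gives $\sqrt{s_i^Z}\le k_i^*$. So $\Phi(Z)\le V$, and equality holds because $Z$ is feasible.

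The covariance $C\,\mathbb E[R]\,C$ of $Z$ lies between $ps_-^2/s_+$ and $s_+$. Thus $k_i=\sqrt{s_i^Z}$ is a profile. Since $J(Z,k)=V$, we have $Z=Z^k$, that is, $QH_kCRW=0$.

Given the mask, $W$ has covariance $C\succeq s_-$. It follows that $QH_kCR=0$, and hence $QH_kCP=0$, almost surely. For each $x\ne0$, the event $\{\omega_0=0,\omega_x=1\}$ has positive probability. So the convolution $H_kC$ is diagonal, which means that $hs$ is a constant $\gamma>0$.

Now $H_kZ=\gamma RW$, and

$$V=\mathbb E[Z\,H_kZ]=\mathbb E[W\,H_kZ]=\gamma\,\mathbb E(RC)_{00}=\gamma p.$$

We also have $\|H_kZ\|\le\sum_i\alpha_i(\int s_i^Z/k_i^2)^{1/2}=1$. Since $R_{00}\ge\omega_0/\sigma^2$,

$$1\ge\|H_kZ\|^2=\gamma^2\,\mathbb ER_{00}\ge\gamma^2p/\sigma^2.$$

Combining these relations,

$$V=\gamma p\le\frac{\sigma^2}\gamma=\int\frac1h\le\sum_i\alpha_i\int k_i=V.$$

So the harmonic and arithmetic means of $k_1(\xi_1),\dots,k_n(\xi_n)$ agree almost everywhere. This forces all $k_i$ to be the same constant. Hence $h$, and therefore $s$, is constant. ∎

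**Proof of Theorem 5.** For $p$ near $1$, Theorem 2 applies with $a$ and $b$ bounded above and away from zero. Let $H=H_{k^*}$ have symbol $h_p$, and put $\bar h=\int h_p$.

The error $e=W-Z^*$ satisfies $e=Qe$ and $QHe=QHW$. Since $HW$ is independent of the mask,

$$\|QHW\|^2=(1-p)\int h_p^2s.$$

Thus $\|e\|=O(\sqrt{1-p})$. By Eq. (4), $\int(k_i^*-\sqrt{s_i})^2\le\|e\|^2\to0$, so $h_p\to h$ in $L^2$.

Let $e'=QHW/\bar h$. Then $QH(e'-e)=Q(H-\bar h)e'$. The convolution $H-\bar h$ has zero diagonal, so $((H-\bar h)e')_0$ is independent of $\omega_0$. Therefore

$$\|e'-e\|\le b\sqrt{1-p}\,\|(H-\bar h)e'\|=O(1-p).$$

The conditional error $\|e\|^2/(1-p)$ thus has the same limit as $\|e'\|^2/(1-p)=\int h_p^2s/\bar h^2$. ∎

**Proof of Theorem 6.** For the constant profile $k_i=\sqrt p\,\sigma$, Eq. (2) gives $Z^k=\omega W$. Its covariance at lag $x$ is $\mathbb E[\omega_0\omega_x]\,\mathbb E[W_0W_x]$, which vanishes for nonzero $x$ on an axis. So $s_i^{Z^k}=p\sigma^2=k_i^2$, and Theorem 1(d) applies. ∎
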